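\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}

\renewcommand{\P}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\Q}{\mathsf Q}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\allowdisplaybreaks

\begin{document}

\title{On pivoting the CDF in arbitrary exponential life-tests: \\ stochastic monotonicity, and exact intervals that are \\ never empty and least often unbounded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balakrishnan, Cramer and Iliopoulos (2014) extended the method of pivoting a cumulative distribution function (CDF) to cover life-tests with time constraints. Their theorem assumes stochastic monotonicity, and their interval may be empty or unbounded. We show that every exponential life-test with bounded total time on test, however adaptive, admits an exact confidence interval for the mean which is never empty and whose probability of having infinite length is, at every parameter value, the smallest among all confidence sets of the same level. Randomization is used only to break ties. We also prove that the maximum likelihood estimator, given that it exists, is stochastically increasing in the mean whenever the total time on test cannot exceed that of a run without failures. This condition cannot be relaxed by any factor larger than one. It holds for hybrid, progressive type-I, multi-sample and random censoring, and for the usual competing risks models.
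\end{abstract}

\section{Introduction}

A classical route to an exact confidence interval for a real parameter $\theta$, going back to Clopper and Pearson (1934), is to invert the CDF $F(y;\theta)$ of a statistic $Y$; see Casella and Berger (2002, Sec.~9.2.3). Given $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2=\alpha<1$, the textbook construction for continuous $Y$ asks for two things:
\begin{enumerate}
\item[I.] $F(y;\theta)$ is monotone, say nonincreasing, in $\theta$;
\item[II.] $F(y;\cdot)$ attains the values $\alpha_2$ and $1-\alpha_1$ for every observable $y$.
\end{enumerate}
Since Barlow et al.~(1968), this has been the usual way to obtain exact limits for the mean $\theta$ of exponential lifetimes under censoring. If $D$ is the number of failures and $S$ the total time on test, one pivots the CDF of the maximum likelihood estimator (MLE) $\hat\theta=S/D$, conditionally on $D\ge1$.

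Balakrishnan, Cramer and Iliopoulos (2014), referred to below as BCI, observed that condition II fails when the duration of the test is limited. Their Theorem 1 states that, under condition I and continuity, one still gets an exact interval $I^*$ by moving a missing endpoint to the boundary of the parameter space $\Theta$. As a subset of $\Theta$, and for strictly monotone $F(y;\cdot)$, their interval is
\begin{equation}\label{BCI}
I^*=\{\theta:\alpha_2\le F(Y;\theta)\le1-\alpha_1\}.
\end{equation}
Under type-I censoring, they showed that $I^*$ is empty with positive probability and unbounded with positive probability, and they suggested that finite expected width is incompatible with the required coverage. Qualitative impossibility results of this kind go back to Gleser and Hwang (1987) and Dufour (1997). For related results, see Kivaranovic and Leeb (2021) and Hoff and Tokdar (2025) on selective inference, and He (2027) for sharp bounds in nonparametric location problems. These works do not determine how often an interval for the exponential mean has to be unbounded.

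Condition I, for its part, has been verified one scheme at a time. Balakrishnan et al.~(2002) treated type-I censoring, and Balakrishnan and Iliopoulos (2009) gave a method that also covers several hybrid schemes. Further hybrid schemes were handled by van Bentum and Cramer (2019). Elsewhere the property has been used as a working assumption; for instance, Koley et al.~(2017) report that they could not establish it in their competing risks model. We also know of no earlier proof for the progressive type-I scheme studied by Balakrishnan et al.~(2011).

In this paper we treat all these experiments at once, as a Poisson process observed up to a stopping time. Theorem \ref{monotone} establishes condition I for $\hat\theta$ under the single assumption that $S$ never exceeds its value in a run without failures. Theorem \ref{optimal} needs neither this assumption nor any hypothesis of monotonicity or continuity. For every test with bounded $S$, and conditionally on $D\ge d_0$ for any $d_0\ge1$, it gives an exact interval that is never empty and that minimizes the probability of infinite length simultaneously for all $\theta$. The interval coincides with \eqref{BCI} whenever the upper limit of the latter is below a threshold, which may be chosen arbitrarily large.

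Section \ref{tail} records the form of pivoting that we need. The model and the monotonicity results are in Section \ref{general}, and the optimal interval is constructed in Section \ref{constraints}. Section \ref{scenarios} applies the results to particular schemes, and Section \ref{discussion} comments on their limitations.

\section{Pivoting the CDF with a tail function}
\label{tail}

Let $\Theta=(\underline\theta,\overline\theta)$, and let $F(y;\theta)$ be continuous in each argument and nonincreasing in $\theta$. Values at $\underline\theta$ and $\overline\theta$ are understood as limits. We let the division of $\alpha$ between the two tails depend on $\theta$. This is the tail function device of Puza and O'Neill (2006, 2008), and the lemma below is a simple instance of it. For a continuous nondecreasing function $a:\Theta\to[0,\alpha]$ with $a(\overline\theta)=\alpha$, put
\[
I_a(Y)=\{\theta:a(\theta)\le F(Y;\theta)\le1-\alpha+a(\theta)\}.
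\]

\begin{lemma}\label{tail lemma}
The set $I_a(Y)$ is an interval, and $\P_\theta\{\theta\in I_a(Y)\}=1-\alpha$ for all $\theta$. If $a(\underline\theta)=0$, or if $F(Y;\underline\theta)=1$ almost surely, then $I_a(Y)$ has nonempty interior almost surely.
\end{lemma}
\begin{proof}
The function $H=F(Y;\cdot)-a$ is continuous and nonincreasing, so $I_a(Y)=H^{-1}([0,1-\alpha])$ is an interval. Under $\P_\theta$, the variable $F(Y;\theta)$ is uniform on $(0,1)$. This gives the coverage, and it shows that $F(Y;\overline\theta)<1$ and $F(Y;\underline\theta)>0$ almost surely. Hence $H(\overline\theta)<1-\alpha$ and, under either assumption, $H(\underline\theta)>0$. The open set $H^{-1}((0,1-\alpha))$ is therefore nonempty.
\end{proof}

\section{General life-tests with exponential lifetimes}
\label{general}

Consider units with independent exponential lifetimes of mean $\theta\in(0,\infty)$. We write $\lambda=1/\theta$ throughout. Units may be added or withdrawn, and the test may be stopped, on the basis of past observations and auxiliary randomization. It is classical that the failures form a Poisson process when time is measured by the accumulated time on test (cf.~Epstein and Sobel, 1955). Indeed, by lack of memory, the experiment can be generated by letting a uniformly chosen unit on test fail whenever this clock reaches a point of a Poisson process.

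Accordingly, let $N$ be a Poisson process of rate $\lambda$ with jump times $\Gamma_1<\Gamma_2<\cdots$. Let $\xi$ be an independent random element, with a law free of $\theta$, which carries all other randomness, and put $\mathcal F_s=\sigma(\xi;N(u),u\le s)$. A \emph{life-test} is a stopping time $S$ of this filtration that is almost surely finite for every $\theta$. We set $D=N(S)$, and statistics are $\mathcal F_S$-measurable. By the likelihood formula for a stopped counting process (Andersen et al., 1993, Sec.~II.7),
\begin{equation}\label{likelihood}
\P_\theta(A)=\int_A\lambda^De^{-\lambda S}\,{\rm d}\mu,\qquad A\in\mathcal F_S,
\end{equation}
where ${\rm d}\mu=e^S{\rm d}\P_1$. In particular, all $\P_\theta$ have the same null sets in $\mathcal F_S$.

Fix $d_0\ge1$ with $\P_\theta(D\ge d_0)>0$, and write $\P^*_\theta=\P_\theta(\,\cdot\,|D\ge d_0)$. Under $\P_\theta^*$, events and their complements are taken within $\{D\ge d_0\}$. Formula \eqref{likelihood} for the stopping time $\min\{S,\Gamma_{d_0}\}$ gives
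\[
\P_\theta(\Gamma_{d_0}\in{\rm d}s,\ D\ge d_0)=\lambda^{d_0}e^{-\lambda s}\nu({\rm d}s)
\]
for an absolutely continuous measure $\nu$ that is free of $\theta$. Put
\[
L(\lambda)=\int e^{-\lambda s}\nu({\rm d}s),\qquad m(\theta)=-\frac{L'(\lambda)}{L(\lambda)}=\E^*_\theta\Gamma_{d_0}.
\]
As the mean function of a nondegenerate exponential family, $m$ is continuous and strictly increasing, and $m(0+)$ is the left endpoint of the support of $\nu$. Thus $S\ge\Gamma_{d_0}>m(0+)$ almost surely on $\{D\ge d_0\}$. The $\mu$-density of $\P^*_\theta$ on this event and its score are
\begin{equation}\label{score}
f_\theta=\frac{\lambda^{D-d_0}e^{-\lambda S}}{L(\lambda)},\qquad
Z_\theta=\frac{\partial\log f_\theta}{\partial\lambda}=(D-d_0)\theta+m(\theta)-S.
\end{equation}
By Scheff\'e's lemma, $\P^*_\theta(A)$ is continuous in $\theta$ for every $A\in\mathcal F_S$. Pointwise comparison of the densities gives the following \emph{sign rule}. If $Z_\theta>0$ (resp., $Z_\theta<0$) on a non-null event $A$ for all $\theta$ in an interval, then $\P^*_\theta(A)$ is strictly decreasing (resp., increasing) in $\theta$ on that interval. Moreover, if $Z_\theta\le-\varepsilon<0$ on $A$ for all small $\theta$, then $\P^*_\theta(A)\to0$ as $\theta\downarrow0$.

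We call an event $A$ \emph{regular} if $\P^*_\theta(A)$ tends to $1$ as $\theta\downarrow0$ and is either strictly decreasing in $\theta$ or identically $1$.

Every life-test has a statistic that satisfies condition I. On $\{D>d_0\}$, the score increases strictly from $m(0+)-S<0$ to $\infty$, so it has a unique zero $\tilde\theta$, the conditional MLE. Define
\[
\tilde W=\begin{cases}S,&D=d_0,\\ m(\tilde\theta),&D>d_0.\end{cases}
\]
In both cases $\tilde W>m(0+)$, and $Z_\theta$ has the sign of $m(\theta)-\tilde W$.

\begin{proposition}\label{conditional}
For every life-test, every $d_0$ as above and every $w>m(0+)$, the events $\{\tilde W\le w\}$ and $\{\tilde W<w\}$ are regular.
\end{proposition}
\begin{proof}
Let $A$ be either event, and choose $\theta'<\theta''$ with $m(\theta'')<w$. On $A^c$ we have $Z_{\theta''}<0$, and hence $Z_\theta\le m(\theta')-m(\theta'')<0$ for all $\theta\le\theta'$. So $\P^*_\theta(A)\to1$ as $\theta\downarrow0$, and $A$ is not null. Suppose that $A^c$ is not null either. We have $Z_\theta>0$ on $A$ when $m(\theta)>w$, and $Z_\theta<0$ on $A^c$ when $m(\theta)<w$. The sign rule and continuity finish the proof.
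\end{proof}

\begin{remark}
Without conditioning, the score $D\theta-S$ has the sign of $\theta-\hat\theta$, and the same argument applies to $\hat\theta$ (taken as $\infty$ when $D=0$). The analogous monotonicity of the sample mean after a group sequential test is known; see Emerson and Fleming (1990). After conditioning on $D\ge1$, however, $\hat\theta$ is no longer the zero of the score. The sign rule then gives no information on $\P^*_\theta(\hat\theta\le t)$ in the range $m(\theta)<t<\theta$, and a different argument is needed.
\end{remark}

For the rest of this section $d_0=1$. We assume that there is a function $S_0=S_0(\xi)\in[0,\infty]$ such that
\begin{equation}\label{assumption}
\min\{\Gamma_1,S_0\}\le S\le S_0.
\end{equation}
Here $S_0$ is the total time on test of a run without failures. The first inequality merely expresses this meaning. The second says that failures do not increase the total time on test. Under \eqref{assumption}, $\{D\ge1\}=\{\Gamma_1\le S_0\}$, so $\lambda L(\lambda)=\E(1-e^{-\lambda S_0})$ is nondecreasing in $\lambda$. Its logarithmic derivative is $\theta-m(\theta)$, whence
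\begin{equation}\label{m}
m(\theta)\le\theta.
\end{equation}

The next lemma is the main step. Its proof uses two combinatorial facts.
\begin{enumerate}
\item[(C)] If $k$ integers have sum $1$, then exactly one of their $k$ cyclic shifts has all partial sums positive (Raney, 1960).
\item[(B)] If $N_1,N_2,\ldots$ are the partial sums of iid nonnegative integer random variables, then $\P(N_i<i\text{ for }1\le i\le k\,|\,N_k)=(1-N_k/k)_+$ (Tak\'acs, 1967).
\end{enumerate}

\begin{lemma}\label{key}
Under \eqref{assumption}, for every $t>0$ the function
\[
h(\theta)=\theta e^{t/\theta}\,\P_\theta(D\ge1,\ S>tD)
\]
is nondecreasing. The same is true with $S\ge tD$ in place of $S>tD$.
\end{lemma}
\begin{proof}
The second assertion follows from the first by letting $t'\uparrow t$. Truncating $S$ and $S_0$ at a common level preserves \eqref{assumption}, and the corresponding functions $h$ converge pointwise as the level tends to infinity, because $S$ is finite. After truncating and conditioning on $\xi$, we may therefore assume that $S_0$ is a finite constant. We may also assume that $S_0>t$, since otherwise $h=0$.

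Let $G=\{D\ge1,S>tD\}$ and consider the $\P_\theta$-martingale
\[
M(s)=\theta\{N(s)-1\}+t-s.
\]
Since $S$ is bounded and $D\le N(S_0)$ has all exponential moments, \eqref{likelihood} may be differentiated under the integral sign. This gives ${\rm d}h/{\rm d}\lambda=\theta e^{t/\theta}\,\E_\theta[M(S);G]$, so we have to prove that
\begin{equation}\label{goal}
\E_\theta[M(S);G]\le0.
\end{equation}
Note that $M(S)=(\theta-t)(D-1)+(tD-S)$. If $\theta\le t$, then $M(S)<0$ on $G$ and \eqref{goal} is clear. Let now $\rho=t/\theta<1$. Then
\begin{equation}\label{positive}
M(S)\ge0\quad\text{on }\{D\ge1\}\setminus G.
\end{equation}
Put $K=\lfloor S_0/t\rfloor\ge1$ and $N_i=N(it)$, so that $(N_i)$ has iid Poisson$(\rho)$ increments. We split $G$ according to the time of the first failure.

\emph{Late first failure.} By \eqref{positive} and optional sampling at $\min\{\Gamma_1,S_0\}\le S$,
\begin{align}
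\E_\theta[M(S);G,\Gamma_1>t]&\le\E_\theta[M(S);t<\Gamma_1\le S_0]=\E_\theta[t-\Gamma_1;t<\Gamma_1\le S_0]\nonumber\\
&=-\theta e^{-\rho}\int_0^{\lambda(S_0-t)}ue^{-u}\,{\rm d}u\nonumber\\
&=-\theta e^{-\rho}\,\P_\theta\{N(S_0-t)\ge2\}\le-\theta e^{-\rho}\,\P_\theta(N_{K-1}\ge2).\label{late}
\end{align}

\emph{Early first failure.} Let $J=\min\{j\ge1:N_j\le j\}$ and $\sigma=Jt$, which is a stopping time. On $\{\Gamma_1\le t\}$ we have $N_1\ge1$ and $N_i\ge i+1$ for $1\le i<J$. It follows that $N_J=J$ and that $s\le tN(s)$ for all $s\in[\Gamma_1,\sigma]$. Hence $G\cap\{\Gamma_1\le t\}$ is contained in
\[
G'=\{\Gamma_1\le t,\ \sigma<S\}\in\mathcal F_{\min\{\sigma,S\}}.
\]
On $G'$ we have $D\ge1$, $J\le K$ and $M(\sigma)=(\theta-t)(J-1)$. Using \eqref{positive} and optional sampling again,
\begin{align}
\E_\theta[M(S);G,\Gamma_1\le t]&\le\E_\theta[M(S);G']=\E_\theta[M(\sigma);G']\nonumber\\
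&\le\theta(1-\rho)\sum_{k=1}^{K-1}k\,\P_\theta(J=k+1).\label{early}
\end{align}
For $k\ge1$, the event $\{J=k+1\}$ occurs if and only if $N_i-i>0$ for $1\le i\le k$, $N_k-k=1$ and $N_{k+1}=N_k$. By (C) and the exchangeability of the increments,
\[
k\,\P_\theta(J=k+1)=e^{-\rho}\,\P_\theta(N_k=k+1).
\]
Next, taking expectations in (B) and letting $k\to\infty$ yields $\P_\theta(N_i<i\text{ for all }i\ge1)\ge1-\rho$. Thus the event
\[
E_k=\{N_k=k+1,\ N_{k+i}-N_k<i\text{ for all }i\ge1\}
\]
has probability at least $(1-\rho)\P_\theta(N_k=k+1)$. On $E_k$, the last index $j$ with $N_j=j+1$ is $k$, so these events are disjoint. For $1\le k\le K-1$ they are contained in $\{N_{K-1}\ge2\}$. Consequently the right side of \eqref{early} is at most
\[
\theta e^{-\rho}\sum_{k=1}^{K-1}\P_\theta(E_k)\le\theta e^{-\rho}\,\P_\theta(N_{K-1}\ge2).
\]
Adding \eqref{late} proves \eqref{goal}.
\end{proof}

\begin{theorem}\label{monotone}
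Suppose that the life-test satisfies \eqref{assumption}, and let $t>0$. Then $\P_\theta(\hat\theta\le t\,|D\ge1)$ is continuous in $\theta$, tends to $1$ as $\theta\downarrow0$, and is strictly decreasing unless it is identically $1$. The same holds for $\P_\theta(\hat\theta<t\,|D\ge1)$.
\end{theorem}
\begin{proof}
Let $A$ be either event. By \eqref{score} and \eqref{m}, on $A^c$ we have $Z_\theta\le D(\theta-t)\le-t/2$ for $\theta\le t/2$. Hence $\P^*_\theta(A)\to1$ as $\theta\downarrow0$, and $A$ is not null. Suppose that $A^c$ is not null either.

On the interval where $m(\theta)>t$, we also have $\theta>t$. Thus $Z_\theta\ge(D-1)(\theta-t)+m(\theta)-t>0$ on $A$, and the sign rule applies. On the interval where $m(\theta)<t$, write
\[
\P^*_\theta(A^c)=h(\theta)\,\frac{e^{-\lambda t}}{L(\lambda)},
\]
with the appropriate version of $h$. The first factor is positive, and it is nondecreasing in $\theta$ by Lemma \ref{key}. The second has logarithmic derivative $m(\theta)-t<0$ with respect to $\lambda$, so it is strictly increasing in $\theta$. Hence $\P^*_\theta(A)$ is strictly decreasing on both intervals, and by continuity on $(0,\infty)$.
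\end{proof}

The upper bound in \eqref{assumption} cannot be replaced by $(1+\eta)S_0$ for any $\eta>0$.

\begin{example}\label{sharp}
Let $0<\eta<1$ and $1/2<t<(1+\eta)/2$. Put $S=1$ if $\Gamma_1>1$, $S=\Gamma_1$ if $1/2<\Gamma_1\le t$, and $S=1+\eta$ otherwise. A run without failures has $S_0=1$. In the third case, $\hat\theta\le t$ requires $D\ge3$, which has conditional probability $O(\lambda^2)$ as $\lambda\downarrow0$. Therefore
\[
\P^*_\theta(\hat\theta\le t)=\frac{e^{-\lambda/2}-e^{-\lambda t}}{1-e^{-\lambda}}+O(\lambda^2)
=\Big(t-\frac12\Big)-\frac\lambda2\Big(t-\frac12\Big)^2+O(\lambda^2).
\]
For large $\theta$ this is smaller than its limit as $\theta\uparrow\infty$. So $\hat\theta$ is not stochastically increasing.
\end{example}

\section{An optimal interval under time constraints}
\label{constraints}

We now drop \eqref{assumption}, allow any $d_0$, and assume only that $S\le c$ for a constant $c$. This is the case whenever both the duration of the test and the number of units on test are bounded. We begin with the limit of the experiment as $\theta\uparrow\infty$. For type-I censoring, the resulting limit of the CDF of $\hat\theta$ is the one computed in Theorem 2 of BCI.

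\begin{lemma}\label{limit}
As $\theta\uparrow\infty$, $\P^*_\theta$ converges in total variation to a probability measure $\Q$ concentrated on $\{D=d_0\}$, and
\begin{equation}\label{tilt}
\P^*_\theta(A\cap\{D=d_0\})=\frac{L(0)}{L(\lambda)}\,\E_\Q[e^{-\lambda S};A],\qquad A\in\mathcal F_S.
\end{equation}
Moreover, $\P^*_\theta(D=d_0)$ is nondecreasing in $\theta$ for all sufficiently large $\theta$.
\end{lemma}
\begin{proof}
The measure $\nu$ is finite, nonzero and concentrated on $[0,c]$. Since $\P_\theta(D>d_0)\le\P_\theta\{N(c)>d_0\}=O(\lambda^{d_0+1})$ and $\P_\theta(D\ge d_0)\sim\lambda^{d_0}L(0)$, we get $\P^*_\theta(D=d_0)\to1$. Monotone convergence then gives $\mu(D=d_0)=L(0)$. So the pointwise limit $I(D=d_0)/L(0)$ of $f_\theta$ is the $\mu$-density of a probability measure $\Q$. Scheff\'e's lemma gives the convergence, and \eqref{tilt} follows from \eqref{score}.

By \eqref{tilt}, $\P^*_\theta(D=d_0)$ extends to an analytic function of $\lambda$ near $0$. It equals $1$ at $0$ and is at most $1$ for $\lambda>0$. It is therefore nonincreasing in $\lambda$ on a right neighborhood of $0$.
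\end{proof}

Let $W=\tilde W$. If $d_0=1$ and \eqref{assumption} holds, we may take $W=\hat\theta$ instead. With either choice, $W=S$ on $\{D=d_0\}$. To allow for atoms of $W$, adjoin to $\xi$ an independent uniform variable $V$ and use the randomized probability integral transform
\[
Y=\big\{\P^*_1(W<w)+V\,\P^*_1(W=w)\big\}\big|_{w=W}.
\]
Under $\P^*_1$, the variable $Y$ is uniform on $(0,1)$ and $W=g(Y)$ almost surely, where $g$ is the quantile function of $W$. Hence $Y$ has no atoms under any $\P^*_\theta$ or under $\Q$. For $0<y<1$, the event $\{Y\le y\}$ is almost surely equal to $\{W<w\}\cup\{W=w,V\le v\}$, with $w=g(y)$ and some $v\in[0,1]$. Thus
\[
F(y;\theta):=\P^*_\theta(Y\le y)=(1-v)\P^*_\theta(W<w)+v\,\P^*_\theta(W\le w).
\]
Both events on the right are regular, by Proposition \ref{conditional} or Theorem \ref{monotone}, and $F(y;1)=y<1$. So $F(y;\cdot)$ is continuous and strictly decreasing, with $F(y;0+)=1$. If $W$ has no atoms, then $F(Y;\theta)$ is just the CDF of $W$ evaluated at $W$, and $V$ plays no role.

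Lemma \ref{tail lemma} now gives an exact nonempty interval. In general, that interval can be unbounded for outcomes with $D>d_0$, which is wasteful because such outcomes are $\Q$-null. We therefore change the ordering of the outcomes for large $\theta$.

Fix any $\theta_0>0$. Choose $\theta_1>\max\{\theta_0,c\}$ such that $\P^*_\theta(D=d_0)$ is nondecreasing on $[\theta_1,\infty)$, and choose $y_1$ with $F(y_1;\theta_1)=\alpha$. Put
\[
Y^+=Y+I(D=d_0,\ Y>y_1),
\]
and let $F^+(y;\theta)$ be its CDF under $\P^*_\theta$. This CDF is continuous in $y$.

\begin{lemma}\label{reorder}
For every $y$, the function $F^+(y;\cdot)$ is nonincreasing on $[\theta_1,\infty)$.
\end{lemma}
\begin{proof}
For $y\le y_1$ we have $F^+(y;\theta)=F(y;\theta)$. For $y_1<y\le1+y_1$,
\[
F^+(y;\theta)=F(y_1;\theta)+\P^*_\theta(D>d_0,\ y_1<Y\le y).
\]
The last term is nonincreasing by the sign rule, since $Z_\theta\ge\theta-c>0$ on $\{D>d_0\}$. For $y>1+y_1$, formula \eqref{tilt} gives
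\[
1-F^+(y;\theta)=\P^*_\theta(D=d_0)\,\frac{\E_\Q[e^{-\lambda g(Y)};Y>y-1]}{\E_\Q[e^{-\lambda g(Y)}]}.
\]
The first factor is nondecreasing by the choice of $\theta_1$. So is the second, because $g$ is nondecreasing and the densities proportional to $e^{-g(y)/\theta}$ therefore have monotone likelihood ratio in $y$.
\end{proof}

Let $a$ be continuous and nondecreasing, with $a=\alpha_2$ on $(0,\theta_0]$ and $a=\alpha$ on $[\theta_1,\infty)$. Define
\[
I^\circ=\big(I_a(Y)\cap(0,\theta_1]\big)\cup\{\theta>\theta_1:F^+(Y^+;\theta)\ge\alpha\}.
\]
Let $q$ be the quantile function of $S$ under $\Q$, and put
\begin{equation}\label{pmin}
p_{\min}(\theta)=\frac{L(0)}{L(1/\theta)}\int_\alpha^1e^{-q(u)/\theta}\,{\rm d}u>0.
\end{equation}
Below, $|C|$ denotes Lebesgue measure. A confidence set $C$ may be randomized and need not be an interval; we require only that $I(\theta\in C)$ be jointly measurable in $\theta$ and the data.

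\begin{theorem}\label{optimal}
Consider any life-test with bounded $S$, and any $d_0\ge1$ with $\P_\theta(D\ge d_0)>0$.
\begin{enumerate}
\item[(a)] $\P^*_\theta(\theta\in I^\circ)=1-\alpha$ for all $\theta$.
\item[(b)] Almost surely, $I^\circ$ is an interval with nonempty interior. It equals the interval \eqref{BCI} whenever the upper limit of the latter is less than $\theta_0$.
\item[(c)] $\P^*_\theta(|I^\circ|=\infty)=p_{\min}(\theta)$ for all $\theta$.
\item[(d)] Every confidence set $C$ with $\P^*_\theta(\theta\in C)\ge1-\alpha$ for all $\theta$ satisfies
\[
\P^*_\theta(|C|=\infty)\ge p_{\min}(\theta)\quad\text{for all }\theta.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Both $F(Y;\theta)$ and $F^+(Y^+;\theta)$ are uniform under $\P^*_\theta$.

(b) If $Y\le y_1$, then $F^+(Y^+;\theta)=F(Y;\theta)$ for all $\theta$. Thus $I^\circ=I_a(Y)$, and Lemma \ref{tail lemma} applies. If $Y>y_1$, then almost surely $\alpha<F(Y;\theta_1)<1$, so $\theta_1$ is an interior point of $I_a(Y)$. The first part of $I^\circ$ is then a nondegenerate interval that contains its right endpoint $\theta_1$. By Lemma \ref{reorder}, the second part is empty or is an interval with left endpoint $\theta_1$. Their union is an interval.

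If the upper limit of \eqref{BCI} is less than $\theta_0$, then $F(Y;\theta)<\alpha_2\le a(\theta)$ for all $\theta\ge\theta_0$. Hence $Y<y_1$ and $I^\circ=I_a(Y)=I^*$.

(c) Let $F_\Q$ and $F^+_\Q$ be the CDFs of $Y$ and $Y^+$ under $\Q$. By Lemmas \ref{limit} and \ref{reorder}, $I^\circ$ is unbounded if and only if $F^+_\Q(Y^+)\ge\alpha$. On $\{D>d_0\}$ we have $Y^+\le1$, so the strict monotonicity of $F(y_1;\cdot)$ gives
\[
F^+_\Q(Y^+)\le F_\Q(y_1)<F(y_1;\theta_1)=\alpha.
\]
On $\{D=d_0\}$, the variable $Y^+$ is a strictly increasing function of $Y$, so $F^+_\Q(Y^+)=U$, where $U=F_\Q(Y)$. Thus $I^\circ$ is unbounded exactly on
\[
B=\{D=d_0,\ U\ge\alpha\}.
\]
Under $\Q$, the variable $U$ is uniform, and $S=g(Y)$ is almost surely a nondecreasing function of $U$. Hence $S=q(U)$ almost surely, and \eqref{tilt} gives $\P^*_\theta(B)=p_{\min}(\theta)$.

(d) Any randomization used by $C$ can be included in $\xi$. Let $A=\{|C|=\infty\}$. We first show that $\Q(A)\ge1-\alpha$, by a limiting argument of the type used by Gleser and Hwang (1987) and Dufour (1997). Convergence in total variation gives $\liminf_{\theta\uparrow\infty}\Q(\theta\in C)\ge1-\alpha$. By Fubini's theorem, the variables $R_k=|C\cap(0,k)|/k\in[0,1]$ satisfy $\liminf_k\E_\Q R_k\ge1-\alpha$. Since $R_k\to0$ outside $A$, we obtain $\Q(A)\ge1-\alpha=\Q(B)$.

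Now, $\Q$-almost surely, $S\ge q(\alpha)$ on $B$ and $S\le q(\alpha)$ outside $B$. Therefore
\[
\{I(A)-I(B)\}\{e^{-\lambda S}-e^{-\lambda q(\alpha)}\}\ge0,
\]
and integration yields
\[
\E_\Q[e^{-\lambda S};A]-\E_\Q[e^{-\lambda S};B]\ge e^{-\lambda q(\alpha)}\{\Q(A)-\Q(B)\}\ge0.
\]
By \eqref{tilt}, $\P^*_\theta(A)\ge\P^*_\theta(A\cap\{D=d_0\})\ge\P^*_\theta(B)=p_{\min}(\theta)$.
\end{proof}

In particular, every confidence set of level $1-\alpha$ has infinite expected length at every $\theta$, which confirms the suggestion of BCI for all tests with bounded $S$. In their main example the comparison with $I^*$ is explicit.

\begin{corollary}\label{typeI}
Let $n$ units be type-I censored at time $T$, and take $d_0=1$ and $W=\hat\theta$. Then $I^\circ=I_a(\hat\theta)$ almost surely, this interval is unbounded if and only if $\hat\theta\ge(n-1+\alpha)T$, and
\[
p_{\min}(\theta)=\frac{n\{e^{(1-\alpha)T/\theta}-1\}}{e^{nT/\theta}-1}.
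\]
The interval $I^*$ is nonempty and unbounded with the larger probability $e^{\alpha_1T/\theta}p_{\min}(\theta)$. In addition, it is empty with probability $n(e^{\alpha_1T/\theta}-1)/(e^{nT/\theta}-1)$.
\end{corollary}
\begin{proof}
Condition \eqref{assumption} holds with $S_0=nT$, and $\hat\theta$ has no atoms. We have $\hat\theta>(n-1)T$ when $D=1$, and $\hat\theta\le nT/2\le(n-1)T$ when $D\ge2$. So $Y^+$ is a strictly increasing function of $Y$, and the two pivots defining $I^\circ$ coincide. For $0\le u\le1$, integration over the single failure time gives
\[
\P^*_\theta\{\hat\theta\ge(n-1+u)T\}=\frac{n\{e^{(1-u)T/\theta}-1\}}{e^{nT/\theta}-1},
\]
which tends to $1-u$ as $\theta\uparrow\infty$. Hence $B=\{\hat\theta\ge(n-1+\alpha)T\}$. Likewise, $I^*$ is empty when $\hat\theta/T-(n-1)\ge1-\alpha_1$, and it is nonempty and unbounded when $\hat\theta/T-(n-1)\in[\alpha_2,1-\alpha_1)$. Substituting $u=\alpha$, $1-\alpha_1$ and $\alpha_2$ gives the three probabilities.
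\end{proof}

\section{Some scenarios covered by the results}
\label{scenarios}

Condition \eqref{assumption} can be checked without knowing the distribution of $\hat\theta$. It holds as soon as, given $\xi$, the number of units on test at each calendar time is at most the number that would be on test had no failure occurred. It also holds, with $S_0=\infty$, for every test that cannot end before the first failure.

\emph{Hybrid and progressive hybrid censoring.} Under hybrid type-I, generalized hybrid type-II and type-I progressive hybrid censoring (see Balakrishnan and Kundu, 2013, for the definitions), a run without failures keeps all $n$ units on test until the final time limit. So \eqref{assumption} holds and $S$ is bounded, and both theorems apply. The same is true if withdrawals after the first failure are chosen adaptively. Theorem \ref{monotone} also applies to all hybrid schemes that guarantee at least one failure.

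\emph{Progressive type-I censoring.} At fixed times $T_1<\cdots<T_k$, the number $x$ of units on test is reduced to $(x-R_j)_+$, or to $x-\lfloor\pi_jx\rfloor$ if a proportion $\pi_j\in[0,1]$ is withdrawn, and the test ends at $T_k$. Both maps are nondecreasing in the integer $x$. By induction on $j$, the number on test never exceeds that in a run without failures. Both theorems apply.

\emph{Several samples and random censoring.} If independent samples with a common mean are run under any of the above schemes, then the numbers on test add up, and the criterion is preserved. If the units have censoring times $C_1,\ldots,C_n$ that are independent of the lifetimes and have a law free of $\theta$, we include them in $\xi$ and take $S_0=\sum_iC_i$.

\emph{Competing risks.} Let $\theta$ be the mean latent lifetime for one cause, let $D$ count the failures from that cause, and hold the rates of the other independent exponential causes fixed. On the time-on-test scale, failures from the other causes form a Poisson process independent of $N$, which we include in $\xi$. Under type-I, type-II, hybrid type-I, hybrid type-II or progressive type-II censoring, the number on test is a nonincreasing function $r(k)$ of the total number $k$ of failures. If $k(u)$ is this number when the clock reads $u$, then the calendar time at reading $s$ is $\int_0^s{\rm d}u/r(k(u))$. Deleting the points of $N$ can only lower both $k(s)$ and the calendar time, so it can only increase the reading at which the test stops. This is \eqref{assumption}, with a random $S_0$, and Theorem \ref{monotone} applies. It follows also that
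\[
\P_\theta(D/S\ge b)=\P^*_\theta(\hat\theta\le1/b)\,\E(1-e^{-\lambda S_0})
\]
is strictly increasing in $\lambda$ for every $b>0$. This is the property assumed by Koley et al.~(2017, Sec.~4.1).

\section{Discussion}
\label{discussion}

For exponential lifetimes, condition I no longer has to be checked scheme by scheme. It holds for the MLE under \eqref{assumption}, and for $\tilde W$ in every life-test, including those such as Example \ref{sharp} where it fails for the MLE. Of the two defects caused by the failure of condition II, emptiness can be removed entirely. Unboundedness can be reduced to the probability \eqref{pmin} and no further.

The improvement has a price. For $\theta\ge\theta_1$ the whole of $\alpha$ is spent on one tail, so the lower limit of $I^\circ$ never exceeds $\theta_1$. By Theorem \ref{optimal}(b), the change affects only samples whose upper limit in \eqref{BCI} is at least $\theta_0$, and $\theta_0$ can be placed beyond the range of practical interest. Two matters are not settled here. We have proved monotonicity of $\hat\theta$ itself only for $d_0=1$. Also, under competing risks or random censoring, the intervals are exact only when the other rates or the censoring law are known; nothing is claimed for intervals in which these are estimated.

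\section*{References}

\begin{description}\setlength{\itemsep}{-.5ex}
\item Andersen, P.K., Borgan, \O., Gill, R.D., Keiding, N.~(1993). {\it Statistical Models Based on Counting Processes}, Springer, New York.
\item Balakrishnan, N., Brain, C., Mi, J.~(2002). Stochastic order and MLE of the mean of the exponential distribution, {\it Methodology and Computing in Applied Probability}, 4, 83--93.
\item Balakrishnan, N., Cramer, E., Iliopoulos, G.~(2014). On the method of pivoting the CDF for exact confidence intervals with illustration for exponential mean under life-test with time constraints, arXiv:1402.2094.
\item Balakrishnan, N., Han, D., Iliopoulos, G.~(2011). Exact inference for progressively type-I censored exponential failure data, {\it Metrika}, 73, 335--358.
\item Balakrishnan, N., Iliopoulos, G.~(2009). Stochastic monotonicity of the MLE of exponential mean under different censoring schemes, {\it Annals of the Institute of Statistical Mathematics}, 61, 753--772.
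\item Balakrishnan, N., Kundu, D.~(2013). Hybrid censoring: Models, inferential results and applications, {\it Computational Statistics and Data Analysis}, 57, 166--209.
\item Barlow, R.E., Madansky, A., Proschan, F., Scheuer, E.~(1968). Statistical estimation procedures for the ``burn-in'' process, {\it Technometrics}, 10, 51--62.
\item Casella, G., Berger, R.L.~(2002). {\it Statistical Inference}, Second edition, Duxbury Press.
\item Clopper, C.J., Pearson, E.S.~(1934). The use of confidence or fiducial limits illustrated in the case of the binomial, {\it Biometrika}, 26, 404--413.
\item Dufour, J.-M.~(1997). Some impossibility theorems in econometrics with applications to structural and dynamic models, {\it Econometrica}, 65, 1365--1387.
\item Emerson, S.S., Fleming, T.R.~(1990). Parameter estimation following group sequential hypothesis testing, {\it Biometrika}, 77, 875--892.
\item Epstein, B., Sobel, M.~(1955). Sequential life tests in the exponential case, {\it Annals of Mathematical Statistics}, 26, 82--93.
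\item Gleser, L.J., Hwang, J.T.~(1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models, {\it Annals of Statistics}, 15, 1351--1362.
\item He, E.~(2027). How many observations does a confidence interval need?, arXiv:2612.40279.
\item Hoff, P., Tokdar, S.~(2025). Selective and marginal selective inference for exceptional groups, arXiv:2509.13538.
\item Kivaranovic, D., Leeb, H.~(2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints, {\it Journal of the American Statistical Association}, 116, 845--857.
\item Koley, A., Kundu, D., Ganguly, A.~(2017). Analysis of Type-II hybrid censored competing risks data, arXiv:1707.04703.
\item Puza, B., O'Neill, T.~(2006). Interval estimation via tail functions, {\it Canadian Journal of Statistics}, 34, 299--310.
\item Puza, B., O'Neill, T.~(2008). Optimal constrained confidence estimation via tail functions, {\it Mathematical Scientist}, 33, 134--140.
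\item Raney, G.N.~(1960). Functional composition patterns and power series reversion, {\it Transactions of the American Mathematical Society}, 94, 441--451.
\item Tak\'acs, L.~(1967). {\it Combinatorial Methods in the Theory of Stochastic Processes}, Wiley, New York.
\item van Bentum, T., Cramer, E.~(2019). Stochastic monotonicity of MLEs of the mean for exponentially distributed lifetimes under hybrid censoring, {\it Statistics and Probability Letters}, 148, 1--8.
\end{description}

\end{document}
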